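# Testing the fractional integration parameter with an unknown past: the exact power envelope and the threshold $(7+4\sqrt3)^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $(1-L)^dy_t=u_t$ involves infinitely many unobserved initial values. We determine what they cost in testing $d\ge d_0$ against $d<d_0$. The innovations are i.i.d. Gaussian with unknown variance, and $d$ lies in a compact subinterval of $(-1,\infty)$. We observe $N\ge1$ independent series of length $n$. Their pasts are arbitrary, subject to a bound $M\ge 1$ on their root mean square size, measured through the one-step forecast. If $n^{-1}\log(MN^{1/4})\to c$, we show that the maximin local power is given by Whittle's information integral restricted to the time-frequency region $x^2(1-x)\sin^2(\lambda/2)>E(c)$, for an explicit function $E$. No information is lost if and only if $c=0$, and the information vanishes at $c=\log(7+4\sqrt3)$. We construct tests whose power comes arbitrarily close to this envelope. In panels with $d>0$ and non-integer $d_0$, the loss already occurs with bounded initial values. The best separation is then $N^{-1/2}+(7+4\sqrt3)^{-2n}$, up to a factor $e^{o(n)}$.

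## 1. Introduction

A fractionally integrated process, $FI(d)$, is a solution of
$$(1-L)^dy_t=\sum_{j\ge0}\pi_jy_{t-j}=u_t,\qquad \pi_0=1,\quad (j+1)\pi_{j+1}=(j-d)\pi_j .$$
When $d$ is not an integer, no $\pi_j$ vanishes. Every observation therefore depends on the whole history before the sample.

The test of Dickey and Fuller [8] was carried over to this model by Dolado, Gonzalo and Mayoral [9]. Bensalma and Bentarzi [5] argued that the proper null hypothesis is the half-line $d\ge d_0$. They asked for a test whose level is reached at $d_0$ and whose critical value is the same for all $d_0$. Their model is written for $t\in\mathbb Z$, and their regression uses $(1-L)^{d_0}y_t$. For non-integer $d_0$ this variable cannot be computed from a sample, and the formula they give for generating data sets the past to zero. The classical optimality theory of Robinson [17] and Tanaka [19] makes the same convention, under which the information about $d$ is $\pi^2/6$ per observation. So does the panel theory of Robinson and Velasco [18].

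The convention is known to matter. It changes the limiting fractional Brownian motion (Marinucci and Robinson [14], Davidson and Hashimzade [7]). The work closest to ours is by Johansen and Nielsen. They developed likelihood inference for nonstationary series with bounded initial values [11], and computed the second-order bias that unobserved initial values cause in the conditional sum of squares estimator [12]. These results concern particular procedures. For autoregressions, optimal or robust treatments of the initial condition exist (Anderson and Hsiao [1], Müller and Elliott [15], Andrews, Li and Zheng [2]), but there the nuisance parameter has finite dimension. We know of no result giving the best possible power in the fractional model as a function of the size of the past.

We obtain that power for the Gaussian $FI(d)$ model. The argument has four steps.

1. The past enters the sample through an $n\times\infty$ Hilbert matrix.
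2. A past of size $e^{cn}$ can imitate any signal located on one side of an explicit curve in the time-frequency plane. On the other side, its effect can be removed without altering the signal.
3. The power envelope is determined by the information on the second side.
4. That side shrinks to a single point, at two thirds of the sample and at the highest frequency, when the size reaches $(7+4\sqrt3)^n$.

For a single series with a moderate past, the absence of loss is what tapering would lead one to expect (Velasco and Robinson [20]). The new results are the whole information curve, its end point and the panel form.

Our main tool is rational interpolation at points distributed according to a constrained equilibrium measure. Such measures are due to Rakhmanov [16]. Beckermann and Gryson [3] used them for rational functions on discrete sets, and Beckermann and Townsend [4] describe the link between extremal rational functions and Cauchy matrices. The form of our curve was suggested by Grünbaum's observation [10] that the Hilbert matrix commutes with a tridiagonal matrix. The proofs do not depend on results from these papers.

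Section 2 sets up the problem, and Section 3 constructs the test. Section 4 contains the main results, Theorems 4 and 5. Section 5 applies them to panels, and Section 6 concludes. The longer proofs are in two appendices.

Throughout, $C$ and $\eta$ are positive constants that may change from line to line. They do not depend on $n$, $N$, $M$, $d$ or the past. Inequalities are asserted for large $n$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2. Fractional testing when the past is unknown

### 2.1 Hypotheses and the data generating process

Fix a compact interval $D\subset(-1,\infty)$ with $d_0$ in its interior. We observe $y_i=(y_{i1},\dots,y_{in})^T$ for $i=1,\dots,N$, where
$$(1-L)^dy_{it}=u_{it},\qquad t=1,\dots,n. \tag{2.1}$$
The $u_{it}$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $d\in D$ and $\sigma>0$ are unknown. The case $N=1$ is that of a single time series.

Each series has its own unknown nonrandom past $y^-=(y_0,y_{-1},\dots)$. Random pasts independent of the innovations in (2.1) are covered by conditioning. Equation (2.1) makes sense only if the one-step forecast $-\sum_{j\ge0}\pi_{j+1}y_{-j}$ converges. We therefore define the *size* of a past by
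$$|y^-|_d=\sup_{k\ge0}\Big|\sum_{j=0}^k\pi_{j+1}y_{-j}\Big| .$$
Every past for which the model is defined has finite size. We call the pasts *admissible* if
$$N^{-1}\sum_{i=1}^N|y_i^-|_d^2\le M^2\sigma^2 . \tag{2.2}$$

We test
$$H_0:d\ge d_0\qquad\text{against}\qquad H_1:d\le d_0-\varepsilon . \tag{2.3}$$
A test has level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ for all $d\ge d_0$ in $D$, all $\sigma$ and all admissible pasts. Let $\beta_n(\varepsilon)$ be the supremum, over tests of level $\alpha$, of the smallest power over $d\le d_0-\varepsilon$ in $D$, all $\sigma$ and all admissible pasts.

We let $n\to\infty$, and allow $N\ge1$ and $M\ge1$ to depend on $n$. Put $\nu=Nn$. The relevant scale turns out to be
$$\frac{\log M+\frac14\log N}{n}\longrightarrow c\in[0,\infty]. \tag{2.4}$$

### 2.2 The contribution of the past

Write $(1-z)^{-d}=\sum_j\psi_jz^j$. Let $\Psi_d$ be the $n\times n$ lower triangular matrix $(\psi_{t-s})$, and put $\Sigma_d=\Psi_d\Psi_d^T$. Let $W_d$ be the diagonal matrix with entries
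$$w_t(d)=\prod_{j=1}^{t-1}\Big(1+\frac dj\Big)=\frac{\Gamma(t+d)}{\Gamma(1+d)\Gamma(t)} .$$
The matrices $\Psi_d^{\pm1}$ and $W_d^{\pm1}$ have norm at most $n^C$, also for $d$ in a complex neighbourhood of $D$.

**Lemma 1.** *A series satisfying (2.1) equals $\Psi_du+m$, where the contribution of the past is*
$$m_t=w_t(d)\sum_{j\ge0}a_j\,\frac{1+j}{t+j},\qquad a_j=-\pi_{j+1}y_{-j}. \tag{2.5}$$

**Proof.** Solving (2.1) gives $m_t=-\sum_jy_{-j}\sum_{i<t}\psi_i\pi_{t+j-i}$. For $1\le t\le k$ we have
$$\sum_{i<t}\psi_i\pi_{k-i}=w_t\,\frac{(k-t+1)\pi_{k-t+1}}{k}.$$
This is clear for $t=1$. The induction step follows from $\psi_t=w_td/t$, the recursion for $\pi_j$, and $(k-t-d)t+dk=(k-t)(t+d)$. Now take $k=t+j$. ∎

For non-integer $d$, every finitely supported sequence $(a_j)$ comes from some past.

## 3. Fractional testing: a time-frequency approach

### 3.1 The region that the past cannot reach

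Let $p(x)=x^2(1-x)$. For $0<E\le4/27$, the equation $p(x)=E$ has roots $x_0<0<x_1\le x_2<1$. Define
$$c(E)=2\int_{x_0}^{x_1}\operatorname{arccosh}\sqrt{E/p(x)}\,dx,\qquad c(0)=0. \tag{3.1}$$
This function is continuous and strictly increasing. We show in Appendix 1 that
$$c^*:=c(4/27)=\log\Lambda,\qquad \Lambda=7+4\sqrt3\approx13.93 .$$
Let $E(c)$ be the inverse function, with $E(c)=4/27$ for $c\ge c^*$.

In the rectangle $\mathbb S=(0,1)\times(0,2\pi)$ of rescaled times $x$ and frequencies $\lambda$, put
$$\Omega_c=\{p(x)\sin^2(\lambda/2)>E(c)\},\qquad \Omega_c^-=\{p(x)\sin^2(\lambda/2)<E(c),\ \lambda\ne\pi\}.$$
These open sets partition $\mathbb S$ up to a null set. To each point $(x,\lambda)$ we attach the vector
$$\varphi_{x,\lambda}(t)=(\pi n)^{-1/4}\exp\Big\{i\lambda t-\frac{(t-nx)^2}{2n}\Big\},\qquad t=1,\dots,n .$$

**Theorem 2.** *Fix $c\in(0,c^*]$. Let $J$ be the real $n\times n$ matrix defined in (A.5), and put $J_d=W_dJW_d^{-1}$. The following hold uniformly in $d\in D$.*

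1. *The contribution $m$ of any past satisfies $\|(I-J_d)m\|\le n^Ce^{-cn}|y^-|_d$.*
2. *If $d$ is not an integer and $v\in\mathbb R^n$, then $J_dv$ is the contribution of a past of size at most $n^Ce^{cn}\|v\|$. This past is linear in $v$ and vanishes beyond lag $Cn^3$. If $c=c^*$, then $J=I$.*
3. *On each compact subset of $\Omega_c$, $\ \|\varphi_{x,\lambda}^*J_d\|+\|\varphi_{x,\lambda}^*\,\partial_dJ_d\|\le e^{-\eta n}$.*
4. *On each compact subset of $\Omega_c^-$, $\ \|(I-J_d)\varphi_{x,\lambda}\|\le e^{-\eta n}$.*

**Proof.** See Appendix 1. ∎

By parts 1 and 3, the map $I-J_d$ removes the past and leaves the data unchanged on $\Omega_c$. By parts 2 and 4, the past can imitate any signal on $\Omega_c^-$.

### 3.2 The statistic and its asymptotics under the null and the alternative

Put
$$\ell(\lambda)=-\log\big(2\sin(\lambda/2)\big),\qquad f_d=e^{2d\ell},\qquad \langle a\rangle=\frac1{2\pi}\iint_{\mathbb S}a\,dx\,d\lambda .$$
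A *symbol* is a smooth function $a$ with compact support in $\mathbb S$ and with $a(x,2\pi-\lambda)=a(x,\lambda)$. Its localization operator (Daubechies [6]) is
$$\operatorname{Op}(a)=\frac n{2\pi}\iint_{\mathbb S}a(x,\lambda)\,\varphi_{x,\lambda}\varphi_{x,\lambda}^*\,dx\,d\lambda .$$
This matrix is real and symmetric when $a$ is real, and positive semidefinite when $a\ge0$.

Suppose that (2.4) holds with $c<c^*$. Choose $c'\in(c,c^*)$ and a nonzero symbol $0\le\chi\le1$ supported in $\Omega_{c'}$. Take $J$ from Theorem 2 at level $c'$, and let $Q_k=\operatorname{Op}(\chi f_{-d_0}\ell^k)$ for $k=0,1$. For a trial value $\theta\in D$, define
$$S_k(\theta)=\sum_{i=1}^Ny_i^T(I-J_\theta)^TQ_k(I-J_\theta)y_i,\qquad
r_n(\theta,d)=\frac{\operatorname{tr}\big[(I-J_\theta)^TQ_1(I-J_\theta)\Sigma_d\big]}{\operatorname{tr}\big[(I-J_\theta)^TQ_0(I-J_\theta)\Sigma_d\big]} .$$

Start with $l=0$ and $D_0=D$, and write $|D|$ for the length of $D$.

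1. Let $\theta_l$ minimize $S_0$ on $D_l$.
2. Let $\hat d_l$ minimize $|r_n(\theta_l,d)-S_1(\theta_l)/S_0(\theta_l)|$ over $d\in D+[-1,1]$.
3. Put $D_{l+1}=\{\theta\in D:|\theta-\hat d_l|\le2^{-l-2}|D|\}$. If $2^{-l}\le n\nu^{-1/2}$ or $D_{l+1}$ is empty, stop and set $\hat d=\hat d_l$. Otherwise repeat with $l+1$.

When $N\le n$, and in particular for one series, there is only one round.

Finally, let $\chi_d=\chi f_{d-d_0}$, $\ \ell_d=\langle\chi_d\ell\rangle/\langle\chi_d\rangle$, and
$$\mathcal I_\chi(d)=\frac{2\,\langle\chi_d(\ell-\ell_d)^2\rangle^2}{\langle\chi_d^2(\ell-\ell_d)^2\rangle}.$$

**Theorem 3.** *Assume (2.1), and (2.4) with $c<c^*$. Along any sequence of orders $d_n\to d$ in $D$, of variances and of admissible pasts,*
$$\sqrt\nu\,(\hat d-d_n)\Rightarrow\mathcal N\big(0,1/\mathcal I_\chi(d)\big).$$

**Proof.** See Appendix 2. ∎

Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The test rejects $H_0$ when
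$$\sqrt{\nu\,\mathcal I_\chi(d_0)}\;(\hat d-d_0)<-z_\alpha . \tag{3.2}$$

## 4. Power and size of the test

### 4.1 The power envelope

Define
$$\mathcal I(c)=\min_{\kappa\in\mathbb R}\ \frac1\pi\iint_{\Omega_c}\big(\ell(\lambda)-\kappa\big)^2\,dx\,d\lambda . \tag{4.1}$$
Since $\ell=\sum_{k\ge1}k^{-1}\cos k\lambda$, we have $\mathcal I(0)=\pi^2/6$. The function $\mathcal I$ is continuous, strictly decreasing on $[0,c^*]$, and zero for $c\ge c^*$.

**Theorem 4.** *In the Gaussian model (2.1)–(2.2), assume (2.4). Then, for every $h>0$,*
$$\beta_n\big(h/\sqrt{Nn}\big)\longrightarrow\Phi\big(h\sqrt{\mathcal I(c)}-z_\alpha\big).$$
*If $c<c^*$, the size of (3.2) over the composite null tends to $\alpha$, and this limit is reached at $d=d_0$. The smallest power of (3.2) over $d\le d_0-h/\sqrt{Nn}$ tends to $\Phi(h\sqrt{\mathcal I_\chi(d_0)}-z_\alpha)$, and $c'$ and $\chi$ can be chosen to make $\mathcal I_\chi(d_0)$ arbitrarily close to $\mathcal I(c)$.*

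**Proof.** *The envelope is attained.* If $c\ge c^*$, use the constant test. If $c<c^*$, the claims on size and power follow from Theorem 3, by passing to subsequences along which $d_n$ and $\sqrt\nu(d_n-d_0)$ converge in $[-\infty,\infty]$.

Since $\Omega_c=\bigcup_{c'>c}\Omega_{c'}$, we may let $\chi$ tend almost everywhere to the indicator of $\Omega_c$. Then $\mathcal I_\chi(d_0)\to\mathcal I(c)$ by dominated convergence. Using nominal levels slightly below $\alpha$, we obtain $\liminf\beta_n\ge\Phi(h\sqrt{\mathcal I(c)}-z_\alpha)$.

*No test does better.* Fix $\gamma>0$, and let $\kappa$ be a minimizer in (4.1). If $c=0$, put $b_0=b_1=0$ and use zero pasts below. Otherwise, the sets $\Omega_{c'}^-$ with $0<c'<\min(c,c^*)$ exhaust $\mathbb S\setminus\Omega_c$ up to a null set. We can therefore choose such a $c'$, and symbols $b_0,b_1\ge0$ supported in $\Omega^-_{c'}$, with
$$q:=\tfrac12\big\langle\{b_1-b_0-2(\ell-\kappa)\}^2\big\rangle\le\mathcal I(c)+\gamma .$$

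Let $\tau=h/\sqrt\nu$. We consider two hypotheses, $j=0,1$, with orders $d_0+\delta_j$ and variances $\sigma_j^2$, where
$$\delta_0=\tau^2,\quad\sigma_0^2=1,\qquad\qquad\delta_1=-\tau,\quad\sigma_1^2=1+2\kappa\tau .$$
For large $n$ neither order is an integer. Under hypothesis $j$, draw independent vectors $\xi_i\sim\mathcal N(0,\tau\operatorname{Op}(b_jf_{d_0}))$. Give series $i$ the past whose contribution is $J_{d_0+\delta_j}\xi_i$, as provided by Theorem 2(2) at level $c'$. Then
$$\mathbb E\,|y_i^-|^2_{d_0+\delta_j}\le n^Ce^{2c'n}N^{-1/2}=o(M^2).$$
By Markov's inequality, the pasts are admissible with probability tending to one.

Under mixture $j$, the vectors $\Psi_{-d_0}y_i$ are i.i.d. $\mathcal N(0,\Gamma_j)$. By Theorem 2(4) and Lemma 9 of Appendix 2,
$$\Gamma_j=\sigma_j^2\Sigma_{\delta_j}+\tau\operatorname{Op}(b_j)+o(\tau)$$
in operator norm. We have $\Psi_\delta=e^{\delta K}$, where $K$ is strictly lower triangular with entries $1/(t-s)$, and $\|K\|\le1+\log n$. Hence $\Gamma_j=I+O(\tau\log n)$, and
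$$\Gamma_1-\Gamma_0=\tau\big\{\operatorname{Op}(b_1-b_0)-(K+K^T-2\kappa I)\big\}+o(\tau).$$
The matrix $K+K^T-2\kappa I$ is the Toeplitz matrix of $2(\ell-\kappa)$. By (B.1) and Parseval's identity, the squared Hilbert–Schmidt norm of the matrix in braces is $2nq+o(n)$.

So the eigenvalues $\zeta_k$ of $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I$ satisfy $\max_k|\zeta_k|\to0$ and $N\sum_k\zeta_k^2\to2h^2q$. Under mixture $0$, the log likelihood ratio is
$$\frac12\sum_{i,k}\Big\{\frac{\zeta_k}{1+\zeta_k}Z_{ik}^2-\log(1+\zeta_k)\Big\}\Rightarrow\mathcal N(-h^2q/2,\;h^2q),$$
where the $Z_{ik}$ are i.i.d. standard normal. Under mixture $1$ the limit is $\mathcal N(h^2q/2,h^2q)$.

A test of level $\alpha$ has level $\alpha+o(1)$ under mixture $0$. Its power under mixture $1$ is at least its smallest power minus $o(1)$. The Neyman–Pearson lemma now gives $\limsup\beta_n\le\Phi(h\sqrt q-z_\alpha)$. Let $\gamma\to0$. ∎

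### 4.2 Beyond the threshold

**Theorem 5.** *Consider the Gaussian model (2.1)–(2.2).*

1. *There is a constant $C$ such that, if $0<\varepsilon\le n^{-C}M^2\Lambda^{-2n}$ and $d_0-\varepsilon$ is interior to $D$, then $\beta_n(\varepsilon)\le\alpha+2/n$ for every $N$.*
2. *If $\limsup n^{-1}\log M<\log\Lambda$, then for every $\gamma>0$ there is an estimator such that, uniformly over $d\in D$, $\sigma$ and admissible pasts,*
$$\hat d-d=O_p\big((Nn)^{-1/2}+e^{\gamma n}M^2\Lambda^{-2n}\big).$$

**Proof.** 1. Choose non-integers $d'\ge d_0$ and $d''\le d_0-\varepsilon$ in $D$ with $d'-d''\le3\varepsilon$, and take $\sigma=1$. Write $\Sigma_{d'}-\Sigma_{d''}=R''-R'$, where $R'$ and $R''$ are positive semidefinite with norm at most $n^C\varepsilon$.

By Theorem 2(2) at level $c^*$, every vector is the contribution of a past. Draw the contributions independently from $\mathcal N(0,R')$ under $d'$, and from $\mathcal N(0,R'')$ under $d''$. The two laws of the data are then identical.

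The expected squared size of each past is at most $n^{C_1}\Lambda^{2n}\varepsilon$ for some constant $C_1$. With $C=C_1+1$, condition (2.2) fails with probability at most $1/n$ under each hypothesis.

2. Use only $N'=\min\{N,\lceil M^{-4}\Lambda^{4n}e^{-2\gamma n}\rceil\}$ series. Then $\limsup n^{-1}\log(MN'^{1/4})<c^*$. Choose $c'$ strictly between these two numbers, and apply Theorem 3 along subsequences. ∎

For a single series with $M=e^{cn}$, the conclusion is as follows. If $e^c<7+4\sqrt3$, then $d$ is uniformly estimable at rate $\sqrt n$. If $e^c>7+4\sqrt3$, the maximin power tends to $\alpha$ even at a fixed distance from the null. This includes $d_0=1$, because the hypothesis $d\ge1$ contains non-integer orders.

**Remark 6.** The curve $\mathcal I$ has infinite slope at the origin:
$$\frac{\pi^2}6-\mathcal I(c)\sim\frac2{3\pi^2}\,c\log^3(1/c),\qquad c\to0 .$$
Indeed, (3.1) gives $c\sim4\sqrt E\int_0^1\operatorname{arccosh}(1/s)\,ds=2\pi\sqrt E$. Since $\langle\ell\rangle=0$, the loss equals $2\langle1_{\Omega_c^-}\ell^2\rangle+2\langle1_{\Omega_c^-}\ell\rangle^2/\langle1_{\Omega_c}\rangle$. The section of $\Omega_c^-$ at frequency $\lambda\ne\pi$ has length $\min\{1,\omega+O(\omega^2)\}$, where $\omega=\sqrt E/\sin(\lambda/2)$. The first term is therefore asymptotic to $\frac4{3\pi}\sqrt E\log^3(1/\sqrt E)$, and the second is $O(E\log^4(1/E))$.

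## 5. Application to panels with bounded initial values

In a single series, only an exponentially large past causes a loss. In a panel, an ordinary past is enough. A disturbance of amplitude $N^{-1/4}$ in each series changes the covariances by $N^{-1/2}$, which is the order of the sampling error.

**Corollary 7.** *Let $D\subset(0,\infty)$, let $d_0$ be a non-integer, and fix $M\ge1$. In model (2.1), replace (2.2) by*
$$N^{-1}\sum_{i=1}^N\ \sup_{j\ge0}\,y_{i,-j}^2\le M^2\sigma^2 .$$
*Then Theorem 5 remains true, and so does Theorem 4 with $c=\lim(\log N)/(4n)$. In particular:*

- *The information $\pi^2/6$ of the model with a known past is retained if and only if $\log N=o(n)$.*
- *Alternatives at distance $h/\sqrt{Nn}$ can be detected with limiting maximin power above $\alpha$ if and only if $\lim n^{-1}\log N<4\log(7+4\sqrt3)$.*
- *The best separation is $N^{-1/2}+\Lambda^{-2n}$, up to a factor $e^{o(n)}$.*

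**Proof.** On $D$ we have $\sum_j|\pi_j|\le C$, so $|y^-|_d\le C\sup_j|y_{-j}|$. The tests and estimators above therefore apply.

The pasts used in the impossibility proofs vanish beyond lag $Cn^3$, and their orders tend to $d_0$. Near the non-integer $d_0$ we have $|\pi_j|\ge\eta j^{-1-d}$. These pasts thus satisfy $\sup_j|y_{-j}|\le n^C|y^-|_d$, and both proofs absorb a polynomial factor. ∎

When $d>0$, adding a constant to a whole trajectory leaves (2.1) unchanged. Bounded individual effects are therefore included in Corollary 7.

## 6. Concluding remarks and discussion

The test (3.2) has, asymptotically, the properties sought in [5]. Its null is a half-line, its level is reached at $d_0$, and one critical value serves for every $d_0$. It can be computed from the sample alone. The critical value is a normal quantile and not a Dickey–Fuller one.

Some restrictions should be kept in mind.

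- The innovations are Gaussian and independent. We have not treated short-run dynamics or other innovation laws. Theorem 2 is deterministic and remains available for such extensions.
- The user must supply an upper bound for $c$. By Theorem 5(1), some bound on the past is unavoidable.
- The results are asymptotic, and we make no claim about their accuracy in small samples.

## Appendix 1: Proof of Theorem 2

Write $E=E(c)$. For $x<1$, put
$$\rho(x)=\frac2\pi\arcsin\min\Big\{1,\sqrt{E/p(x)}\Big\}.$$
Thus $\rho=1$ on $[x_0,x_1]\cup[x_2,1)$, and $\rho(x)=O(|x|^{-3/2})$ as $x\to-\infty$. Moreover,
$$\Omega_c=\{\min(\lambda,2\pi-\lambda)>\pi\rho(x)\},\qquad\Omega_c^-=\{\min(\lambda,2\pi-\lambda)<\pi\rho(x)\}.$$

### Step 1: the potential

**Lemma 8.** *We have $\int_{-\infty}^0\rho=\int_0^1\rho=:\bar\rho$. The continuous function*
$$V(z)=c+\int_{-\infty}^1\log|z-x|\,\operatorname{sgn}(x)\rho(x)\,dx$$
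*satisfies $0\le V\le c$ on $\mathbb C$, $\ V=c$ on $(-\infty,x_0]$, and $V=0$ on $[x_1,x_2]$. Locally uniformly in $x\in(0,1)$,*
$$V(x+ib)=V(x)+\pi\rho(x)|b|+o(|b|),\qquad b\to0. \tag{A.1}$$

**Proof.** The zeros of $E-p$ are real. In the upper half-plane, take the branch of $\sqrt{E-p(z)}$ that is positive on $(1,\infty)$. Let $G$ be the primitive, vanishing at infinity, of
$$G'(z)=-\frac{\sqrt E\,(3z-2)}{z(z-1)\sqrt{E-p(z)}} . \tag{A.2}$$
On $(1,\infty)$, differentiation shows that $G=2\operatorname{arcsinh}\sqrt{-E/p}$. Hence $\sinh^2(G/2)=-E/p$ throughout the half-plane.

Follow the real axis from right to left. The square root gains a factor $i$ at each of $x_2$, $x_1$ and $x_0$. The residues of $G'$ at $1$ and $0$ are $-1$ and $2$. With $g=2\operatorname{arccosh}\sqrt{E/p}$, the boundary values of $G$ are therefore as follows.

| interval | $(-\infty,x_0)$ | $(x_0,0)$ | $(0,x_1)$ | $(x_1,x_2)$ | $(x_2,1)$ | $(1,\infty)$ |
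|---|---|---|---|---|---|---|
| $G$ | $i\pi\rho$ | $-g+i\pi$ | $-g-i\pi$ | $-i\pi\rho$ | $g-i\pi$ | positive |

The function $G$ has at most logarithmic singularities, and is $O(|z|^{-3/2})$ at infinity. Cauchy's formula gives
$$G(z)=\int_{-\infty}^1\frac{\operatorname{sgn}(x)\rho(x)}{z-x}\,dx .$$
Since $zG(z)\to0$, the total mass is zero. It follows that $V\to c$ at infinity.

On the real axis, $V'=\operatorname{Re}G$. So $V$ equals $c$ up to $x_0$, and by (3.1) it decreases to $0$ at $x_1$. It stays at $0$ up to $x_2$, and then increases to $c$. The maximum principle gives $0\le V\le c$ on $\mathbb C$. Finally, $\partial_bV(x+ib)=-\operatorname{Im}G(x+ib)$ for $b>0$, which gives (A.1). ∎

For $E=4/27$ we have $E-p(z)=(z-\frac23)^2(z+\frac13)$. Integrating (3.1) by parts and using (A.2), we get
$$c^*=\int_{-1/3}^{2/3}xG'(x)\,dx=\frac2{\sqrt3}\int_{-1/3}^{2/3}\frac{dx}{(1-x)\sqrt{x+1/3}}=\log\frac{2+\sqrt3}{2-\sqrt3}=\log(7+4\sqrt3).$$

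### Step 2: a rational function

Let $P(s)=|\int_0^s\rho(x/n)\,dx|$. Call $t\in\{1,\dots,n\}$ a *node* if $[P(t-1),P(t))$ contains an integer. There are $k=\lceil n\bar\rho\rceil$ nodes, $t_1,\dots,t_k$.

Let $j_1<\dots<j_{k-1}$ be the first $k-1$ integers $j\ge0$ for which $[P(-j),P(-j-1))$ contains an integer, and put $j_k=j_{k-1}+1$. The mass of $\rho(x/n)\,dx$ to the left of $-j_{k-1}$ exceeds one, so $j_k\le Cn^3$. Define
$$B(z)=e^{cn}\prod_{i=1}^k\frac{z-t_i}{z+j_i}.$$
Let $B^\flat(z)$ be the same product, omitting any linear factor whose modulus is less than $1/2$. We claim that
$$\log|B^\flat(z)|=nV(z/n)+O(\log n)\quad\text{uniformly in }z\in\mathbb C. \tag{A.3}$$

Consider the difference between $\sum_i(\delta_{t_i}-\delta_{-j_i})$ and the measure $\operatorname{sgn}(s)\rho(s/n)\,ds$ on $(-\infty,n)$. Both have total mass zero. The distribution function of the difference vanishes for $s>n$, and is bounded by $C\min(1,n^{3/2}|s|^{-1/2})$. When $|\operatorname{Im}z|\ge1$, integration by parts bounds the error in (A.3) by
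$$C\int\frac{\min(1,n^{3/2}|s|^{-1/2})}{1+|s-\operatorname{Re}z|}\,ds=O(\log n).$$
When $|\operatorname{Im}z|<1$, move $z$ to $\operatorname{Re}z+i$. The logarithm of the modulus of a retained factor $z-s$ changes by at most $|z-s|^{-2}$, and the sum of these changes is $O(1)$. The omitted factor contributes $O(1)$. The change in $nV(z/n)$ is at most $\frac12\int\log(1+s^{-2})\,ds=\pi$. This proves (A.3).

Every integer $s$ such that $\rho(\cdot/n)=1$ on $(s-1,s)$ is a zero or a pole of $B$. So any $t\in\{1,\dots,n\}$ that is not a node lies within distance one of $[nx_1,nx_2]$. Likewise, any $-j\le0$ that is not a pole lies within distance one of $(-\infty,nx_0]$. Since $V'$ is bounded near $x_0$, $x_1$ and $x_2$, Lemma 8 and (A.3) give
$$|B(t)|\le n^C,\qquad|B'(t_i)|\ge n^{-C},\qquad\big|\operatorname{Res}_{-j_i}B\big|\le n^Ce^{cn},\qquad|1/B(-j)|\le n^Ce^{-cn} \tag{A.4}$$
for all integers $1\le t\le n$, $1\le i\le k$ and $j\ge0$.

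For $v\in\mathbb C^n$, define
$$(Jv)(z)=B(z)\sum_{i=1}^k\frac{v_{t_i}}{B'(t_i)(z-t_i)} . \tag{A.5}$$
This rational function agrees with $v$ at the nodes. Its values at $z=1,\dots,n$ define the matrix $J$. By (A.4), $\|J\|\le n^C$.

### Step 3: parts 1 and 2

For $F_j(t)=1/(t+j)$, the partial fraction expansion of $F_j/B$ gives
$$F_j(t)-(JF_j)(t)=\frac{B(t)}{B(-j)(t+j)} .$$
By (2.5),
$$\big((I-J_d)m\big)_t=w_t(d)B(t)\sum_{j\ge0}a_j\,\frac{1+j}{(t+j)B(-j)} .$$
The multiplier of $a_j$ is bounded by $n^Ce^{-cn}$. For $j>j_k$ it is positive and nondecreasing in $j$. As $j_k\le Cn^3$, its total variation is at most $n^Ce^{-cn}$. Summation by parts proves part 1.

The function (A.5) vanishes at infinity and has at most simple poles, located at the $-j_i$. It therefore equals $\sum_iq_i/(z+j_i)$, and (A.4) gives $\sum_i|q_i|\le n^Ce^{cn}\|v\|$. Apply this to $W_d^{-1}v$, and in (2.5) take $a_{j_i}=q_i/(1+j_i)$, with all other $a_j$ zero. If $c=c^*$, every $t$ is a node, so $J=I$. This proves part 2.

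### Step 4: part 3

Let $(x,\lambda)$ range over a compact subset of $\Omega_c$, and choose $\gamma>0$ with $\min(\lambda,2\pi-\lambda)\ge\pi\rho(x)+3\gamma$. By Lemma 8, we can choose first $a>0$ and then $b\in(0,\gamma)$, uniformly in $(x,\lambda)$, so that:

- $[x-2a,x+2a]\subset(x_1,x_2)$;
- $V(s+ib')\le(\pi\rho(x)+\gamma)|b'|$ for $|s-x|\le2a$ and $|b'|\le b$;
- $3\pi b+b^2\le a^2/4$.

Let $\|v\|=1$, let $d$ lie in a small complex neighbourhood of $D$, and put $F(z)=w_z(d)\,(JW_d^{-1}v)(z)$. Take a rectangle with horizontal sides $\operatorname{Im}z=\pm bn$. Place its vertical sides at half-integers, on either side of $nx$ and at a distance between $an$ and $2an$ from it. The function $F$ is analytic on this rectangle. By (A.3), (A.4) and Stirling's formula, $|F(z)|\le n^Ce^{nV(z/n)}$ on its boundary. The residue theorem gives
$$\sum_{t\text{ inside}}\varphi_{x,\lambda}(t)F(t)=\oint\frac{\varphi_{x,\lambda}(z)F(z)}{e^{2\pi iz}-1}\,dz .$$

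Up to a factor $n^C$, the integrand is bounded by $e^{n\omega}$, where
$$\omega=\begin{cases}(\pi\rho(x)+\gamma-\lambda)b+b^2/2\le-\gamma b&\text{on the top side},\\[2pt] (\pi\rho(x)+\gamma+\lambda-2\pi)b+b^2/2\le-\gamma b&\text{on the bottom side},\\[2pt] 3\pi b+(b^2-a^2)/2\le-a^2/4&\text{on the vertical sides}.\end{cases}$$
The terms with $t\in\{1,\dots,n\}$ outside the rectangle contribute at most $n^Ce^{-na^2/2}$, because $\|J_d\|\le n^C$.

Hence $\|\varphi_{x,\lambda}^TJ_d\|\le e^{-\eta n}$. Replacing $\lambda$ by $2\pi-\lambda$ gives the bound for $\varphi^*_{x,\lambda}J_d$. Cauchy's estimate in $d$ gives the bound for the derivative.

### Step 5: part 4

Subtracting $2\pi$ from $\lambda$ does not change the vector $\varphi_{x,\lambda}$. On a compact subset of $\Omega_c^-$ we may therefore assume that $|\lambda|\le\pi\rho(x)-3\gamma$ for some $\gamma>0$. By Lemma 8, choose $a>0$ and then $b\in(0,\gamma)$ so that:

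- $[x-2a,x+2a]\subset(0,1)$;
- $V(s\pm ib)\ge(\pi\rho(x)-\gamma)b$ for $|s-x|\le a$;
- $\pi b+b^2\le a^2/4$.

The function $F(z)=\varphi_{x,\lambda}(z)/w_z(d)$ is analytic for $\operatorname{Re}z>0$. For $t$ not a node, the residue theorem gives Hermite's formula
$$F(t)-(JF)(t)=\frac{B(t)}{2\pi i}\oint\frac{F(z)}{B(z)(z-t)}\,dz ,$$
where the contour bounds the rectangle $\frac12\le\operatorname{Re}z\le n+\frac12$, $|\operatorname{Im}z|\le bn$.

At a point $z=n(s+ib')$ of the contour, (A.3) bounds the integrand by
$$n^C\exp\Big[n\Big\{|\lambda b'|+\frac{b'^2-(s-x)^2}2-V(s+ib')\Big\}\Big].$$
If $|s-x|\le a$, then $|b'|=b$, and the expression in braces is at most $-\gamma b$. Otherwise it is at most $-a^2/4$, since $V\ge0$. Together with $|w_t(d)B(t)|\le n^C$, this proves part 4. ∎

## Appendix 2: Proof of Theorem 3

We first record a calculation of the Kac–Murdock–Szegő type [13]. Extend symbols by zero outside $0<x<1$, and put $\hat a(x,k)=(2\pi)^{-1}\int_0^{2\pi}a(x,\lambda)e^{ik\lambda}\,d\lambda$.

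**Lemma 9.** *For every symbol $a$ and every $A>0$,*
$$\operatorname{Op}(a)_{ts}=\hat a(t/n,t-s)+O\big(n^{-1}(1+|t-s|)^{-A}\big). \tag{B.1}$$
*Consequently $\|\operatorname{Op}(a)\|=O(1)$, $\ \operatorname{tr}\operatorname{Op}(a)=n\langle a\rangle+O(1)$, and $\operatorname{tr}\operatorname{Op}(a)^2=n\langle a^2\rangle+O(1)$. Uniformly for $d$ in compact subsets of $\mathbb C$, both $\Psi_d^T\operatorname{Op}(a)\Psi_d$ and $\Psi_d\operatorname{Op}(a)\Psi_d^T$ equal $\operatorname{Op}(af_d)+O(1/n)$ in operator norm.*

**Proof.** Direct computation gives
$$\operatorname{Op}(a)_{ts}=e^{-(t-s)^2/4n}\int\hat a(x,t-s)\sqrt{n/\pi}\;e^{-n\{x-(t+s)/2n\}^2}dx .$$
The function $\hat a(x,k)$ and its derivatives in $x$ decay faster than any power of $k$. A second-order Taylor expansion in $x$ therefore gives (B.1). The three consequences follow from row and column sums, Riemann sums and Parseval's identity.

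The series $\sum_{k\ge0}\psi_ke^{ik\omega}$ defines a distribution of bounded order on the circle, equal to $(1-e^{i\omega})^{-d}$ away from $\omega=0$. Multiply it by a smooth even cutoff that vanishes near $0$ and equals one near all frequencies in the support of $a$. The product has rapidly decreasing coefficients $\tilde\psi_k$, $k\in\mathbb Z$.

Let $(x,\lambda)$ be in the support of $a$, and extend $\varphi_{x,\lambda}$ to $\mathbb Z$. This adds Gaussian tails of size $O(e^{-\eta n})$. By Poisson summation, the Fourier transform of the extension, and each of its derivatives, is $O(e^{-\eta n})$ near the support of one minus the cutoff. So we may replace $\Psi_d$ by $(\tilde\psi_{t-s})$ in both products, with an exponentially small error.

By (B.1), the $(t,s)$ entry of the first product is then
$$\sum_{j,k\in\mathbb Z}\tilde\psi_j\tilde\psi_k\,\hat a(t/n,\,t-s+j-k)+O\big(n^{-1}(1+|t-s|)^{-2}\big).$$
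The sum equals $\widehat{af_d}(t/n,t-s)$, and a second use of (B.1) gives the claim. The second product is treated in the same way. ∎

We turn to the theorem. The estimator is scale invariant, so we take $\sigma=1$. We write $d$ for the true order $d_n$. All bounds below are uniform in the parameters.

### Step 1: deterministic bounds

Let $\Pi=Q_0^{1/2}$. Since $\pm Q_1\le CQ_0$, we have $Q_1=\Pi H\Pi$ for a symmetric $H$ with $\|H\|\le C$. Put $A(\theta)=\Pi(I-J_\theta)$. Theorem 2(3) and Lemma 9 give
$$\|A(\theta)-\Pi\|+\|A'(\theta)\|\le e^{-\eta n},\qquad\|A(\theta)\Psi_d\|\le C. \tag{B.2}$$
Together with Cauchy's estimate in $d$, they also give, uniformly on $D\times(D+[-1,1])$,
$$r_n=\ell_d+O(1/n),\qquad\partial_dr_n=\dot\ell_d+O(1/n),\qquad|\partial_\theta r_n|\le e^{-\eta n}. \tag{B.3}$$
Here $\dot\ell_d=2\langle\chi_d(\ell-\ell_d)^2\rangle/\langle\chi_d\rangle$ is bounded away from zero.

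Write $y_i=\Psi_du_i+m_i$, and put $\mu_i(\theta)=A(\theta)m_i$ and $|\mu(\theta)|^2=\sum_i\|\mu_i(\theta)\|^2$. By Theorem 2(1), (2.2) and (2.4),
$$|\mu(d)|^2\le n^Ce^{-2c'n}NM^2=o(\sqrt N). \tag{B.4}$$
For $\theta\ne d$, the vector $\mu(\theta)$ may be exponentially large. We shall show that the minimization of $S_0$ avoids such values.

### Step 2: a uniform expansion

Let $S_k^0=\sum_i\big(A(d)\Psi_du_i\big)^TH^kA(d)\Psi_du_i$. We claim that, uniformly in $\theta\in D$,
$$S_k(\theta)=S_k^0+\sum_i\mu_i(\theta)^TH^k\mu_i(\theta)+O_p(\sqrt{\log n})\,|\mu(\theta)|+O_p(\nu e^{-\eta n})\,|\theta-d| . \tag{B.5}$$
The last term is the cost of replacing $A(\theta)$ by $A(d)$ in the part quadratic in $u$. It is bounded using (B.2) and $\sum_i\|\Psi_du_i\|^2=O_p(n^C\nu)$.

The cross term is $2v(\theta)^Tu$, where $u\in\mathbb R^\nu$ stacks the innovations and
$$v(\theta)=\big(\Psi_d^TA(\theta)^TH^k\mu_i(\theta)\big)_{i\le N}.$$
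This vector is nonrandom, and $\|v(\theta)\|\le C|\mu(\theta)|$ by (B.2).

Each polynomial $w_t(\theta)$ divides $w_n(\theta)$. Hence $w_n(\theta)^2v(\theta)$ is a vector polynomial of degree at most $4n$, and $v$ stays in a subspace of dimension at most $4n+1$. In an orthonormal basis of that subspace, each coordinate of $v/\|v\|$ has $O(n)$ intervals of monotonicity. So $v/\|v\|$ traces $O(n)$ arcs of total length $O(n^2)$, and these arcs have an $n^{-1}$-net with $O(n^3)$ points.

The projection of $u$ on the subspace has norm $O_p(\sqrt n)$. A Gaussian union bound over the net gives
$$\sup_{\theta:\,v(\theta)\ne0}|v(\theta)^Tu|/\|v(\theta)\|=O_p(\sqrt{\log n}),$$
which proves (B.5).

### Step 3: the limit law without a past

By Lemma 9 and (B.2), $S_0^0=\nu\{\langle\chi_d\rangle+o_p(1)\}$. By the definition of $r_n$, the variable $S_1^0-r_n(d,d)S_0^0$ is a centred quadratic form in $u$. Its matrix consists of $N$ equal blocks
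$$\operatorname{Op}\big(\chi_d(\ell-\ell_d)\big)+O(1/n).$$
Its eigenvalues are bounded, and its variance is $2\nu\{\langle\chi_d^2(\ell-\ell_d)^2\rangle+o(1)\}$. By Lyapunov's theorem, the variable
$$\xi=\frac{S_1^0/S_0^0-r_n(d,d)}{\dot\ell_d}\qquad\text{satisfies}\qquad\sqrt{\nu\,\mathcal I_\chi(d)}\;\xi\Rightarrow\mathcal N(0,1). \tag{B.6}$$

### Step 4: the rounds

Suppose that $d\in D_l$. Then $S_0(\theta_l)\le S_0(d)$ and $|\theta_l-d|\le2^{-l}|D|$. By (B.4) and (B.5) with $k=0$,
$$|\mu(\theta_l)|^2=o_p(\sqrt\nu)+O_p(\nu e^{-\eta n})\,2^{-l}.$$
Substituting this in (B.5) for $k=0,1$, and using the last bound in (B.3), we obtain
$$\frac{S_1(\theta_l)}{S_0(\theta_l)}-r_n(\theta_l,d)=\dot\ell_d\,\xi+o_p(\nu^{-1/2})+O_p(e^{-\eta n})\,2^{-l}. \tag{B.7}$$
The random factors can be bounded independently of $l$, because (B.5) is uniform in $\theta$. The function $r_n(\theta_l,\cdot)$ is increasing with slope bounded below. Therefore
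$$|\hat d_l-d|\le O_p(\nu^{-1/2})+O_p(e^{-\eta n})\,2^{-l}.$$

On one event of probability tending to one, this bound is at most $2^{-l-2}|D|$ for every $l$ with $2^{-l}>n\nu^{-1/2}$. By induction, $d\in D_l$ in every round on that event.

In the final round $2^{-l}\le n\nu^{-1/2}$, so the last term in (B.7) is $o_p(\nu^{-1/2})$. The mean value theorem and (B.3) give $\hat d-d=\xi+o_p(\nu^{-1/2})$. The theorem now follows from (B.6). ∎
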